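# Sharp bounds on the HSIC with mismatched data: the dimension-free minimax rate is logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

When a known proportion $\epsilon$ of a sample is assigned to the wrong group, the Maximum Mean Discrepancy (MMD) is only partially identified. Nafshi and Makar derived its sharp bounds, stated a dimension-free $n^{-1/2}$ rate for estimating them at small $\epsilon$, and proposed an extension to the Hilbert–Schmidt independence criterion (HSIC). We show that this rate is impossible for the HSIC when an $\epsilon$ proportion of the pairs is mismatched. For $n$ i.i.d. observed pairs and $\epsilon\le1/5$, the minimax error for either sharp bound, in the worst case over bounded kernels, is of exact order $n^{-1/2}+\epsilon/\sqrt{\log n}$. For Gaussian kernels on the sphere of dimension $d\ge5$, we determine the rate jointly in $n$, $d$ and $\epsilon$, up to universal constants and a factor $(\log \epsilon n)^{2/d}$. The obstruction does not affect testing: the plug-in lower bound gives a valid independence test that detects a sharp lower bound of order $n^{-1/2}$.

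## 1 Introduction

Kernel statistics are popular largely because their accuracy does not depend on the dimension of the data. Both the MMD [1] and the HSIC [2] can be estimated at rate $n^{-1/2}$ for every bounded kernel. Nafshi and Makar [3] ask what remains of this when some observations are placed in the wrong group. The MMD is then confined to an interval, and their Proposition 3 states a dimension-free $n^{-1/2}$ rate for estimating its endpoints at small $\epsilon$. They close by proposing the study of other error mechanisms and of the HSIC.

For paired data, the counterpart of a wrong group is a wrong partner. Suppose that we want to know whether chest radiographs depend on gene expression, and that the two measurements come from databases linked with errors. The errors leave both marginal distributions intact, and they may be far from random. When one variable is binary, this is a two-sample problem in which the groups exchange some members.

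In this paper, we determine how far the $n^{-1/2}$ guarantee extends in this direction. It holds when one variable is binary. With a Gaussian kernel on a sphere, it holds up to logarithms through dimension four and fails from dimension five. In dimension $\log n$, the best possible estimator improves on ignoring the mismatches by only a factor $\sqrt{\log n}$.

**We make three contributions.** **(1)** For Gaussian kernels on spheres of dimension at least five and $\epsilon\le1/5$, we prove minimax lower bounds for both endpoints. They also limit how tight a valid confidence bound can be. **(2)** We prove upper bounds for the plug-in estimator. They match up to constants in the dimension-free problem, and up to a factor $(\log\epsilon n)^{2/d}$ in dimension $d\ge5$. **(3)** For all bounded kernels, we show that independence can still be tested at rate $n^{-1/2}$.

**Related work.** Without measurement error, the minimax rate for the HSIC is $n^{-1/2}$ [4, 5]. Schrab and Kim [6] construct MMD and HSIC tests that tolerate arbitrary corruption, but do not estimate an identified set. Work on broken samples [7] tests for dependence when the pairing is lost altogether. The bounds in [3], like those of Horowitz and Manski [8], come from trimming. Ours require trimming the data and then pairing the trimmed part again.

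The closest technical results concern optimal transport. In fixed dimension $d\geq5$, smooth transport costs are estimated at rate $n^{-2/d}$ [9, 10], with minimax lower bound $(n\log n)^{-2/d}$ [10, 11]. The lower-dimensional marginal governs the rate [12]. Similar results hold for the Gromov–Wasserstein distance [13, 14], which resembles our upper endpoint at $\epsilon=1$. Logarithmic rates for empirical measures in Hilbert spaces appear in [15]. From this literature we borrow the covering of dual potentials and the reduction to unseen-species problems [11, 16, 17].

These results allow all mass to be recoupled, and the fixed-dimensional ones have constants that depend on $d$. Here only an unknown $\epsilon$ proportion may move, and the objective is a norm that is both maximized and minimized. The constants must also be uniform in $d$, since the hardest dimension grows with $n$.

## 2 Preliminaries

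Let $(X,Y)\sim\pi$ be a correctly matched pair, taking values in standard Borel spaces. We observe $n\ge2$ i.i.d. copies of $(X,Y')\sim\pi'$, where

$$Y'\text{ has the same law as }Y,\qquad \Pr(Y'\ne Y)\le\epsilon. \tag{1}$$

This describes sampling from a large database in which an $\epsilon$ proportion of the links has been permuted. As in [3], $\epsilon$ is known and nothing is assumed about which observations are affected. We write $m=\epsilon n$, and $\hat\pi$ for the empirical law of the sample.

Let $k$ and $\ell$ be measurable positive definite kernels for $X$ and $Y$, bounded by 1. Their feature maps $\phi$ and $\psi$ take values in separable Hilbert spaces. For a signed measure $\gamma$ on pairs, put $[\gamma]=\int\phi(x)\otimes\psi(y)\,d\gamma$.

**Definition 1.** For a law $\pi$ with marginals $\pi_X,\pi_Y$, let $\mathrm{cov}(\pi)=[\pi-\pi_X\otimes\pi_Y]$ and $\mathrm{HSIC}(\pi)=\|\mathrm{cov}(\pi)\|$.

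We leave the norm unsquared, so the HSIC is the MMD between $\pi$ and $\pi_X\otimes\pi_Y$. If $Y\sim\mathrm{Bernoulli}(p)$, it equals $p(1-p)\|\psi(1)-\psi(0)\|$ times the MMD between the two groups.

We write $S^d$ for the unit sphere in $\mathbb R^{d+1}$ and $\sigma$ for its uniform law. The *Gaussian kernel* on $S^d$ is $e^{-|x-x'|^2/2}=e^{\langle x,x'\rangle-1}$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

## 3 Theory

We first describe the laws that are compatible with the data. A *repair* of $\pi'$ is a pair $(R,R')$ of nonnegative measures of mass $\epsilon$ such that $R\le\pi'$ and $R'$ has the same two marginals as $R$. Allowing mass below $\epsilon$ changes nothing, since part of $\pi'-R$ can be added to both measures.

**Claim 1.** *The laws compatible with (1) are exactly the laws $\pi'-R+R'$, where $(R,R')$ is a repair. The sharp bounds on $\mathrm{HSIC}(\pi)$ are therefore*

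$$L(\pi')=\inf_{(R,R')}\big\|\mathrm{cov}(\pi')+[R'-R]\big\|,\qquad U(\pi')=\sup_{(R,R')}\big\|\mathrm{cov}(\pi')+[R'-R]\big\|.$$

*Proof.* Under (1), $\pi$ and $\pi'$ have the same marginals and are within total variation distance $\epsilon$. Take $R=(\pi'-\pi)_+$ and $R'=(\pi-\pi')_+$. Conversely, given a repair, set $Y=Y'$ on $\pi'-R$ and glue $R$ to $R'$ along their common $X$-marginal. ∎

Both endpoints lie within $2\epsilon$ of $\mathrm{HSIC}(\pi')$. Ignoring the mismatches therefore estimates them with error $C(n^{-1/2}+\epsilon)$. The possible improvement is governed by

$$\Delta_d(m)=\frac{m^{-2/d}}{\sqrt{\min(d,\log m)}}.$$

**Limits on every estimator.** Our main result places no restriction on computation.

**Proposition 1.** *Let $d\ge5$, $\epsilon\le1/5$ and $m\ge2$, and let both kernels be Gaussian on $S^d$. Put $\delta=c\,\epsilon\,\Delta_d(m)(\log m)^{-2/d}$ for a sufficiently small universal $c$.*

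*(a) For $\theta\in\{L,U\}$ and every estimator $\hat\theta$,*
$$\sup_{\pi'}\mathbb E|\hat\theta-\theta(\pi')|\ge c\,n^{-1/2}+\delta .$$

*(b) Suppose that $\Pr(\hat U\ge\mathrm{HSIC}(\pi))\ge0.9$ whenever (1) holds. Then $\Pr(\hat U\ge U(\pi')+\delta)\ge3/4$ for some $\pi'$. Likewise, every 90% lower confidence bound is at most $L(\pi')-\delta$ with probability at least $3/4$ for some $\pi'$.*

All propositions are proved in the Appendix. In the hard examples, an $\epsilon$ proportion of the pairs is nearly antipodal, and the best repair tries to match each of these $X$ with an equal $Y$. The law of $Y$ on this part is the law of $X$ blurred at a radius $h$. If $X$ is uniform, blurring changes nothing and a perfect repair exists. If $X$ has well-separated atoms, every repair leaves a squared mismatch of order $h^2$.

With $m$ observations, a nearly uniform law cannot be distinguished from one with about $m\log m$ atoms. This allows $h\approx(m\log m)^{-1/d}$. The witness function has slope of order $d^{-1/2}$ in $\langle x,y\rangle$, so the endpoints move by $\epsilon h^2/\sqrt d$.

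The bandwidth is not adversarial. In these examples, the median squared distance between independent draws from either marginal is 2. The kernel is thus the one chosen by the population median heuristic.

**Rates of the plug-in estimator.** The lower bound is essentially attained by computing the sharp bounds of the empirical law.

**Proposition 2.** *Let $\epsilon\in(0,1]$, $\theta\in\{L,U\}$ and $e_n=\mathbb E|\theta(\hat\pi)-\theta(\pi')|$. The following hold for every $\pi'$ and every bounded kernel $k$ as in Section 2.*

*(a) For every bounded $\ell$, $\;e_n\le C(n^{-1/2}+\epsilon/\sqrt{\log n})$.*

*(b) Let $\ell$ be Gaussian on $S^d$ and $m\ge2$. If $d\ge5$, then $e_n\le C(n^{-1/2}+\epsilon\Delta_d(m))$. If $d\le4$, then $e_n\le Cn^{-1/2}(1+\sqrt\epsilon\log^{3/2}n)$.*

*(c) If $Y$ is binary, then $e_n\le Cn^{-1/2}$.*

For $d\ge5$, the two propositions differ by the factor $(\log m)^{2/d}$, which is bounded once $d\ge\log\log m$. Taking $d\ge\log n$ settles the dimension-free problem.

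**Corollary 1.** *For $n\ge2$ and $\epsilon\le1/5$, the minimax error for either endpoint, in the worst case over kernels bounded by 1, is within universal constants of*
$$\frac1{\sqrt n}+\frac{\epsilon}{\sqrt{\log n}}.$$
*Gaussian kernels on $S^d$ attain this worst case whenever $d\ge\max(5,\log n)$.*

When $m<2$, the first term dominates, and its lower bound in Appendix A holds for all $m$. For fixed $\epsilon$, the corollary says that a small error $\delta$ requires $\exp(\Theta(\epsilon^2/\delta^2))$ observations. With binary $Y$, $O(\delta^{-2})$ observations suffice.

## 4 Approach

These results suggest different procedures for bounding the dependence and for detecting it.

To bound it, widen $[L(\hat\pi),U(\hat\pi)]$ on each side by $2/\alpha$ times the bound in Proposition 2. Markov's inequality gives coverage $1-\alpha$. In the setting of Corollary 1, Proposition 1(b) shows that a margin of order $\epsilon/\sqrt{\log n}$ is unavoidable.

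To detect dependence, that margin is unnecessary.

**Proposition 3.** *There is a universal $C_0$ such that, for all kernels as in Section 2 and all $\epsilon$:*

*(a) $\mathbb E\,(L(\pi')-L(\hat\pi))_+\le C_0n^{-1/2}$ for every $\pi'$;*

*(b) if (1) holds and $X,Y$ are independent, then $\mathbb E\,L(\hat\pi)\le C_0n^{-1/2}$.*

The test that rejects when $L(\hat\pi)>C_0/(\alpha\sqrt n)$ therefore has level $\alpha$. Its power is at least $1-\alpha$ whenever $L(\pi')>2C_0/(\alpha\sqrt n)$. The statistic is computed by a convex quadratic program in the weights of $R$ and $R'$.

The reason for the contrast is that, under independence, $R'$ can be chosen with bounded density relative to the product of the marginals. Such a repair can be imitated on the sample. The best repairs in Proposition 1 concentrate near the diagonal, where the sample offers too few partners.

## 5 Conclusion

The dimension-free rate for partially identified two-sample problems does not extend to the HSIC with mismatched pairs. For fixed $\epsilon\le1/5$, the worst-case rate is $1/\sqrt{\log n}$, although independence remains testable at rate $n^{-1/2}$. We leave open the logarithmic factors in fixed dimension and the minimax rate for larger $\epsilon$. We also give no efficient algorithm for $U(\hat\pi)$, which is a nonconvex problem.

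## Appendix A. Proof for Proposition 1

We begin with a version of the moment-matching argument of [16, 17].

**Lemma 1.** *Fix $\eta\in(0,1/100)$, and let $M$ be sufficiently large in terms of $\eta$ alone. There are two priors, indexed by 0 and 1, on probability measures*
$$\rho=\sum_{i=1}^Kw_i\delta_{z_i}+\Big(1-\sum_iw_i\Big)\sigma,$$
*where the $z_i$ are i.i.d. uniform on $S^d$ given $K$ and the weights, with the following properties.*

*(i) Under prior 0, with probability at least $0.99$, $\sum w_i^2\le10^3/M$ and $\sum w_i\le10\eta$.*

*(ii) Under prior 1, with probability at least $0.99$, $\sum w_i^2\le10^3/M$, $\sum w_i=1$ and $K\le K_0:=100M\log M/\eta$.*

*(iii) The two marginal laws of $\lfloor M/4\rfloor$ draws from $\rho$ are within total variation distance $0.005$.*

*Proof.* Let $q=\lceil2\log M\rceil$, let $\lambda_j=j^2/(8q)$ for $0\le j\le q$, and let $\lambda_*=\eta/(8q)$. Lagrange interpolation gives weights $\omega_j$ such that $p(\lambda_*)=\sum_j\omega_jp(\lambda_j)$ for all polynomials $p$ of degree at most $q$. We have $\omega_0=\prod_{j=1}^q(1-\eta/j^2)\in[1-2\eta,1]$. For $j\ge1$,

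$$|\omega_j|\le\frac{\eta}{j^2}\prod_{\substack{1\le i\le q\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2\eta}{j^2}\,\frac{(q!)^2}{(q-j)!\,(q+j)!}\le\frac{2\eta}{j^2}e^{-j^2/(2q)}.$$

In particular, $|\omega_j|e^{\lambda_j}\le2\eta/j^2$. Define

$$\Lambda_0=\sum_{\omega_j>0}\omega_je^{\lambda_j}\delta_{\lambda_j},\qquad \Lambda_1=e^{\lambda_*}\delta_{\lambda_*}+\sum_{\omega_j<0}|\omega_j|e^{\lambda_j}\delta_{\lambda_j}.$$

Both measures have total mass in $[1-2\eta,1+5\eta]$ and first moment at most 1. Moreover, $\Lambda_0((0,\infty))\le4\eta$ and $\Lambda_1(\{0\})=0$.

Given $\Lambda\in\{\Lambda_0,\Lambda_1\}$, form $\tilde\rho$ as follows. Start with $\Lambda(\{0\})\sigma$. For each $\lambda>0$ in the support, add an independent $\mathrm{Poisson}(M\Lambda(\{\lambda\})/\lambda)$ number of uniform atoms, each of weight $\lambda/M$. Normalize to obtain $\rho$, taking $\rho=\sigma$ if $\tilde\rho=0$.

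The atomic mass of $\tilde\rho$ has mean $\Lambda((0,\infty))$. Its variance equals the expected sum of squared weights, which is at most $1/M$. The number of atoms is Poisson with mean at most $16qM/\eta\le K_0/2$. Hence $\tilde\rho$ has mass at least $1/2$ with probability tending to one, and Chebyshev's and Markov's inequalities give (i) and (ii).

Now draw a Poisson process with intensity $M\tilde\rho$. After averaging over $\tilde\rho$, the points of multiplicity $s=1,2,\dots$ form independent Poisson processes with intensities

$$\frac{M}{s!}\Big(\int e^{-\lambda}\lambda^{s-1}\,d\Lambda\Big)\sigma,\qquad\text{where }0^0=1.$$

By the interpolation identity, these agree under the two priors for $s\le q+1$. Since $\lambda\le q/8$, the expected number of points of higher multiplicity is at most $K_0(e/8)^q\le K_0/M^2$. So the two processes are $o(1)$ apart in total variation. Each has at least $M/4$ points with probability $1-o(1)$. Listed in random order, these points are i.i.d. draws from $\rho$, which proves (iii). ∎

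We now prove the proposition. Set $M=M_0m$. The universal constant $\eta$ will be chosen small, and then $M_0$ large. Assume first that $5\le d\le\log M$, and put

$$h=\tfrac14K_0^{-1/d},\qquad \tau=1-h^2/2\ge0.96.$$

Since $h^2/\sqrt d\ge K_0^{-2/5}/(16\sqrt{\log M})$, a large enough $M_0$ ensures that

$$M^{-1/2}\le\eta h^2/\sqrt d. \tag{2}$$

The constants in Steps 1–5 do not depend on $\eta$ or $M_0$.

**Step 1: the kernel.** Let $P_j$ be the Gegenbauer polynomials of $S^d$, normalized by $P_j(1)=1$. Let $N_j$ be the dimension of the spherical harmonics of degree $j$. We use the following standard facts [18].

- On $[-1,1]$ we have $|P_j|\le1$, and hence $|P_j'|\le j^2$ by Markov's polynomial inequality.
- The monomial $t^i$ is a convex combination of the $P_j$ with $j\le i$ and $j\equiv i\pmod 2$.
- $N_1=d+1$, and $N_j\ge N_2\ge\frac{10}3(d+1)$ for $j\ge2$ and $d\ge5$.

Write $e^{t-1}=\sum_jb_jP_j(t)$. The second fact gives $1/e\le b_1\le1$, and $0\le b_j\le1.1/(e\,j!)$ for $j\ge2$. With $g_j=b_j^2/N_j$, it follows that

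$$\frac{e^{-2}}{d+1}\le g_1\le\frac1{d+1},\qquad \sum_{j\ge2}j^2g_j\le0.47\,g_1,\qquad\sum_{j\ge1}j^4g_j\le\frac Cd. \tag{3}$$

For the middle bound, use $\sum_{j\ge2}(j-1)!^{-2}<1.28$ and $1.21\cdot1.28\cdot0.3<0.47$.

Let $\xi(x)=\phi(x)-\int\phi\,d\sigma$, so that $\|\xi(x)\|\le1$. Let $\zeta(\pi)=\int\xi(x)\otimes\xi(y)\,d\pi$. Write $\Gamma_t$ for the rotation-invariant law of a pair with $\langle X,Y\rangle=t$. The Funk–Hecke formula gives

$$\langle\zeta(\Gamma_t),\xi(x)\otimes\xi(y)\rangle=\sum_{j\ge1}g_jP_j(t)P_j(\langle x,y\rangle). \tag{4}$$

Consequently,

$$\|\zeta(\Gamma_t)\|\le\frac C{\sqrt d},\qquad\|\zeta(\Gamma_\tau)-\zeta(\Gamma_1)\|^2=\sum_{j\geq1}g_j(1-P_j(\tau))^2\le\frac{Ch^4}d. \tag{5}$$

**Step 2: the observed law.** Draw $\rho$ from one of the two priors. Let $G$ be the law of the following pair: draw $Z\sim\rho$, set $X=\pm Z$ with a fair sign, and draw $Y$ uniformly subject to $\langle X,Y\rangle=-\tau$. Thus $|Y+X|=h$, and both marginals of $G$ are symmetric. Set

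$$\pi'=(1-\epsilon)\Gamma_{t_*}+\epsilon G,\qquad \zeta_*=(1-\epsilon)\zeta(\Gamma_{t_*})+\epsilon\,\zeta(\Gamma_1).$$

We take $t_*=-0.9$ for the lower endpoint and $t_*=1$ for the upper endpoint.

More than $M/4$ observations come from $G$ with probability at most $4/M_0$. By Lemma 1, the two marginal laws of the sample are therefore within total variation distance $0.01$.

For a fixed Hilbert-valued map $g$ bounded by 1, the vector $\sum_iw_i(g(z_i)-\int g\,d\sigma)$ has conditional second moment at most $\sum w_i^2$. Apply this to the four maps given by the conditional expectations, given $Z$, of

$$\xi(X),\qquad\xi(X)^{\otimes2},\qquad\xi(Y)^{\otimes2},\qquad\xi(X)\otimes\xi(-Y).$$

Except on an event of probability $0.02$, property (i) or (ii) holds and all four maps satisfy

$$\Big\|\sum_iw_i\Big(g(z_i)-\int g\,d\sigma\Big)\Big\|\le CM^{-1/2}. \tag{6}$$

Under prior 1, let $E=\{\pm z_i\}$, and let $E'$ be the set of points within distance $h/2$ of $E$. A point $Y$ generated from $z_i$ is at distance at least $h$ from $\pm z_i$, and it is independent of the other atoms. A cap of Euclidean radius $r\le1$ has measure at most $r^d$. So, given $K\le K_0$, the expectation of $G_Y(E')$ is at most $2K_0(h/2)^d\le2\cdot8^{-5}$. By Markov's inequality, we may also assume that

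$$G_X(E)=1,\qquad G_Y(E')\le1/2. \tag{7}$$

We work on these events, which have probability at least $0.95$ under each prior. Every compatible $\pi$ has the marginals of $\pi'$, so (6) gives

$$\big|\mathrm{HSIC}(\pi)-\|\zeta(\pi)\|\big|\le\|\mathbb E\xi(X)\|\,\|\mathbb E\xi(Y)\|\le C\epsilon M^{-1/2}. \tag{8}$$

**Step 3: a good repair under prior 0.** Remove $R=\epsilon G$. Replace the part generated by the uniform component of $\rho$ with the same mass of $\Gamma_1$. In the part generated by the atoms, replace $Y$ with $-Y$. By symmetry, both marginals are preserved. By (2), (5), (6) and (8), the resulting law $\pi_0$ satisfies

$$\big|\mathrm{HSIC}(\pi_0)-\|\zeta_*\|\big|\le C\eta\,\epsilon h^2/\sqrt d. \tag{9}$$

**Step 4: the lower endpoint under prior 1.** Let $\pi=\pi'-R+R'$ be any compatible law, and let $b$ be the mass that $R$ takes from $(1-\epsilon)\Gamma_{t_*}$. Then $R$ takes mass $\epsilon-b$ from $\epsilon G$ and leaves mass $b$ of it in place.

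By (7), $R'_X(E)\ge\epsilon-b$ and $R'_Y(E')\le\epsilon/2+b$. Hence $R'$ puts mass at least $\epsilon/2-2b$ on pairs at distance at least $h/2$. It follows that

$$b+\int|x-y|^2\,dR'\ge b+\frac{h^2}4\Big(\frac\epsilon2-2b\Big)\ge\frac{\epsilon h^2}8. \tag{10}$$

This holds for both values of $t_*$.

Take $t_*=-0.9$. By (4), $\langle\zeta_*,\xi(x)\otimes\xi(y)\rangle=F(\langle x,y\rangle)$, where

$$F=\sum_{j\ge1}g_jc_jP_j,\qquad c_j=(1-\epsilon)P_j(t_*)+\epsilon.$$

Here $|c_j|\le1$, and $c_1\le-0.52$ because $\epsilon\le1/5$. Thus $F'\le-0.05\,g_1$ on $[-1,1]$, by (3). Since $\|\zeta_*\|^2=(1-\epsilon)F(t_*)+\epsilon F(1)$,

$$\begin{aligned}\langle\zeta_*,\zeta(\pi)\rangle-\|\zeta_*\|^2&=b\big(F(-\tau)-F(t_*)\big)+\int\big(F(\langle x,y\rangle)-F(1)\big)\,dR'\\&\ge0.05\,g_1\Big(0.06\,b+\tfrac12\int|x-y|^2dR'\Big)\ \ge\ c\,\epsilon h^2/d.\end{aligned}$$

Divide by $\|\zeta_*\|\le C/\sqrt d$ and use (2) and (8). For small $\eta$, this gives

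$$L(\pi')\ge\|\zeta_*\|+c\,\epsilon h^2/\sqrt d. \tag{11}$$

**Step 5: the upper endpoint under prior 1.** Take $t_*=1$, so that $\zeta_*=\zeta(\Gamma_1)$. Let $(X,Y)$ and $(X_1,Y_1)$ be independent draws from a compatible $\pi$. Since $\langle\xi(x),\xi(x')\rangle=k(x,x')-b_0$,

$$\|\zeta(\pi)\|^2=\tfrac12\|\mathbb E\xi(X)^{\otimes2}\|^2+\tfrac12\|\mathbb E\xi(Y)^{\otimes2}\|^2-\tfrac12\mathbb E\big(k(X,X_1)-k(Y,Y_1)\big)^2 .$$

By (6), each of the first two norms is at most $B:=\|\zeta_*\|+C\epsilon M^{-1/2}\le C/\sqrt d$.

The law $\pi$ retains a part of $\Gamma_1$ whose marginal $\sigma'\le\sigma$ has mass at least $1-2\epsilon\ge3/5$. For a unit vector $v$, the density of $\langle v,u\rangle$ under $u\sim\sigma$ is at most $\sqrt d$. So $\sigma'$ gives mass at least $1/10$ to $\{|\langle v,u\rangle|\ge1/(4\sqrt d)\}$. Also, $|k(x,u)-k(y,u)|\ge e^{-2}|\langle x-y,u\rangle|$. Restricting $(X_1,Y_1)$ to the retained part gives

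$$\mathbb E\big(k(X,X_1)-k(Y,Y_1)\big)^2\ge\frac cd\,\mathbb E|X-Y|^2\ge\frac{c\,\epsilon h^2}{d}.$$

The last step uses (10) and the fact that $|x-y|\ge1$ under $G$. Hence $\|\zeta(\pi)\|\le B-c\epsilon h^2/\sqrt d$. For small $\eta$, (2) and (8) give

$$U(\pi')\le\|\zeta_*\|-c\,\epsilon h^2/\sqrt d. \tag{12}$$

**Step 6: conclusion.** Choose $\eta$ so that the bound in (9) is at most $\delta_0$ and the gaps in (11) and (12) are at least $3\delta_0$, where $\delta_0=c\epsilon h^2/\sqrt d$. With probability at least $0.95$ under each prior, the endpoint then lies in one of two half-lines separated by $2\delta_0$. The sample laws are within total variation distance $0.01$. Every estimator therefore has expected error at least $\delta_0/3$ under one of the priors.

For (b), take $\pi_0$ as the true law under prior 0. Then $\hat U\ge\|\zeta_*\|-\delta_0$ with probability at least $0.85$ under prior 0, and hence at least $0.84$ under prior 1. By (12), $\hat U\ge U(\pi')+2\delta_0$ with probability at least $0.79$ under prior 1, and so for some $\pi'$. The lower confidence bound is handled in the same way using (11).

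Since $M=M_0m$, we have $\delta_0\ge c\epsilon(m\log m)^{-2/d}/\sqrt d$ and $d\le C\log m$, as required. If $d>\log M$, run the construction on a great subsphere of dimension $\lfloor\log M\rfloor$. There $h\ge c$, so $\delta_0\ge c\epsilon/\sqrt{\log m}$.

It remains to obtain the term $n^{-1/2}$. Let $X=Y'$ equal a fixed point $v$ with probability $p\in[1/4,1/3]$, and $-v$ otherwise. With $a=\|\phi(v)-\phi(-v)\|^2$, the endpoints are

$$U=a\,p(1-p),\qquad L=a\big(p(1-p)-\epsilon/2\big).$$

Le Cam's two-point bound with $p=1/4$ and $p=1/4+c/\sqrt n$ gives error at least $cn^{-1/2}$, for every $m$. ∎

## Appendix B. Proof for Proposition 2

**Reduction to finite support.** Realize the observed pair on a standard Borel probability space $(\Omega,\mathbb P)$. By disintegration, the vectors $[R'-R]$ are exactly the vectors

$$\int\phi(X(\omega))\otimes\big(\psi(Y'(\omega'))-\psi(Y'(\omega))\big)\,d\gamma(\omega,\omega'),$$

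where $\gamma$ has mass $\epsilon$ and two equal marginals dominated by $\mathbb P$. Replacing the pair by another pair $(\tilde X,\tilde Y)$ on $\Omega$ therefore moves each endpoint by at most

$$C\,\mathbb E\big(\|\phi(X)-\phi(\tilde X)\|+\|\psi(Y')-\psi(\tilde Y)\|\big).$$

The same holds in expectation for the empirical endpoints. Separability lets us make this quantity arbitrarily small with finitely valued $\tilde X,\tilde Y$. We may thus assume that $\pi'$ lives on a finite set $\mathcal X_0\times\mathcal Y_0$, provided that our bounds do not depend on its size.

**Duality.** For an operator $A$ with $\|A\|_{HS}\le1$, put

$$f(x,y)=\langle\phi(x),A\psi(y)\rangle,\qquad s_{\pi'}(A)=\max_{(R,R')}\int f\,d(R'-R).$$

This is the support function of the convex set $\{[R'-R]\}$. The smallest and largest norms of a set are 1-Lipschitz in Hausdorff distance. Also, $\mathbb E\|\mathrm{cov}(\hat\pi)-\mathrm{cov}(\pi')\|\le3/\sqrt n$. Hence

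$$e_n\le3n^{-1/2}+\mathbb E\sup_A|s_{\hat\pi}(A)-s_{\pi'}(A)|.$$

For a law $P$ and a function $w$ with values in $[0,4]$, define the trimmed integral

$$T_P(w)=\max_{0\le R\le P,\ |R|=\epsilon}\int w\,dR=\min_{0\le t\le4}\Big\{\epsilon t+\int(w-t)_+\,dP\Big\}.$$

Kantorovich duality and the minimax theorem give, for every $P$ on $\mathcal X_0\times\mathcal Y_0$,

$$s_P(A)=\min_wT_P(w),\qquad w(x,y)=u(x)+v(y)-f(x,y)\ge0. \tag{13}$$

Lowering $u$ and $v$ as far as possible and shifting them by opposite constants, we may restrict (13) to

$$u(x)=\max_{y\in\mathcal Y_0}\big(f(x,y)-v(y)\big),\qquad v(y)=\max_{x\in\mathcal X_0}\big(f(x,y)-u(x)\big),\qquad\min u=0.$$

Then $|v|\le1$, $0\le u\le2$ and $0\le w\le4$. Let $\mathcal W$ be the class of all these $w$ as $A$ varies. We have shown that

$$e_n\le3n^{-1/2}+\mathbb E\sup_{w\in\mathcal W}|T_{\hat\pi}(w)-T_{\pi'}(w)|. \tag{14}$$

The next lemma is where the effective sample size $m$ enters.

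**Lemma 2.** *Suppose that, on any $2n$ points, $\mathcal W$ has a sup-norm $r$-net of size at most $e^{H(r)}$ for $r_0\le r\le4$, where $H$ is nonincreasing. If $m\ge1$ and $H(r_0)\le m/4$, then*
$$\mathbb E\sup_{w\in\mathcal W}|T_{\hat\pi}(w)-T_{\pi'}(w)|\le C\epsilon\Big(r_0+m^{-1/2}+m^{-1/2}\int_{r_0}^4\sqrt{H(r)}\,dr\Big).$$

*Proof.* Fix $w$. The minimum formula gives $\mathbb ET_{\hat\pi}(w)\le T_{\pi'}(w)$. Conversely, let $R=a\pi'$ attain the maximum, with $0\le a\le1$. Adjusting the mass of $a\hat\pi$ to $\epsilon$ shows that

$$\mathbb ET_{\hat\pi}(w)\ge T_{\pi'}(w)-4\,\mathbb E\Big|\int a\,d\hat\pi-\epsilon\Big|\ge T_{\pi'}(w)-4\epsilon m^{-1/2}.$$

By Jensen's inequality, it now suffices to bound $\mathbb E\sup_w|T_{\hat\pi}(w)-T_{\tilde\pi}(w)|$, where $\tilde\pi$ is the empirical law of an independent sample.

Condition on the $2n$ points, and exchange the $i$th points of the two samples with probability $1/2$, independently over $i$. Replacing $\mathcal W$ by an $r_0$-net with values in $[0,4]$ costs $2\epsilon r_0$.

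Let $J=\min(2n,\lceil4m\rceil)$. For $w$ in the net, let $t(w)$ be the $J$th largest of its $2n$ values. By Hoeffding's inequality, each sample receives at least $m$ of the top $J$ points, except with probability $2e^{-m/2}$. When $J=2n$, this is certain. So it holds for the whole net except with probability $2e^{-m/4}$, and the exceptional event contributes at most $C\epsilon m^{-1/2}$.

Off that event, both minima over $t$ are attained at some $t\ge t(w)$. The difference is therefore at most

$$\sup_{w,\ t\ge t(w)}\Big|\int(w-t)_+\,d(\hat\pi-\tilde\pi)\Big|.$$

This is a Rademacher process indexed by vectors with at most $5m$ nonzero entries. Their Euclidean distances are at most $\sqrt{10m}$ times their sup-norm distances. Their sup-norm entropy at radius $3r$ is at most $H(\max(r,r_0))+\log(1+4/r)$. Dudley's entropy bound [19] completes the proof, since $\sqrt m/n=\epsilon m^{-1/2}$ and $r_0\sqrt{H(r_0)}\le r_0\sqrt m$. ∎

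To estimate $H$, we use two consequences of the Sudakov and dual Sudakov inequalities [19, §3.3].

- **(S1)** If $\|A\|_{HS}\le1$, the image of the unit ball under $A$ has an $r$-net of size at most $e^{C/r^2}$.
- **(S2)** Given $N\ge2$ vectors $a_i$ of norm at most 1 in a Hilbert space, the unit ball has an $r$-net of log-size at most $Cr^{-2}\log N$ for the seminorm $\max_i|\langle\cdot,a_i\rangle|$.

The last term of (14) is always at most $4\epsilon$. In parts (a) and (b), we may therefore assume that $m\ge\sqrt n$ and that $n$ is large.

**Part (a).** Fix $2n$ points and $r\le1$. The potential $u$ is 1-Lipschitz for the pseudometric $\|A^*(\phi(x)-\phi(x'))\|$. The square of this pseudometric is linear in $AA^*$, which has Hilbert–Schmidt norm at most 1. By (S2), the operators fall into $\exp(Cr^{-4}\log n)$ classes, within each of which the pseudometric on the $2n$ points varies by at most $r$.

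For one representative of each class, (S1) gives an $r$-net of the points of size $e^{C/r^2}$. The values of $u$ on this net, rounded to multiples of $r$, determine $u$ on all $2n$ points up to $3r$. The same argument applies to $v$, and (S2) covers $f$. We may therefore take

$$H(r)=Cr^{-4}\log n+e^{C/r^2}.$$

For $r_0=C_1/\sqrt{\log n}$ with $C_1$ large, $H(r_0)\le n^{1/4}\le m/4$. Lemma 2 bounds the last term of (14) by $C\epsilon(r_0+n^{-1/8})$, which proves (a).

**Part (b).** We need Bronshtein's theorem [20] with control of its dependence on $d$.

**Lemma 3.** *Fix $B\ge1$. For $0<s\le1$, the convex $B$-Lipschitz functions bounded by $B$ on a ball of radius at most 1 in $\mathbb R^d$ have sup-norm entropy at most $(C_B/s)^{d/2}$ at radius $s$. The constant $C_B$ does not depend on $d$.*

*Proof.* Center the ball at 0. Extend such a function $v$ to a convex $B$-Lipschitz function on $\mathbb R^d$. Its Moreau envelope $v^\circ(p)=\min_t\{v(t)+|t-p|^2/2\}$ has a 1-Lipschitz gradient bounded by $B$. Moreover,

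$$v(t)=\max_{|p-t|\le B}\{v^\circ(p)-|p-t|^2/2\},$$

with equality when $p-t$ is a subgradient of $v$ at $t$. It thus suffices to cover the envelopes on the ball of radius $1+B$.

Take a $\sqrt s$-net of that ball with at most $(C_B/\sqrt s)^d$ points, and a spanning tree of the net with edges of length at most $3\sqrt s$. At each net point, round the value of $v^\circ$ to a multiple of $s$. Round its gradient to a maximal $\sqrt s$-separated subset of $\mathbb R^d$. By Taylor's theorem, these data determine $v^\circ$ up to $Cs$.

There are at most $(C_B/s)^{d+1}$ choices at the root. At any other point there are at most $e^{Cd}$ choices, given the data at its parent. Taking logarithms and rescaling $s$ proves the lemma. ∎

Let $\mathcal V$ be the class of functions on $S^d$ that are bounded by 1 and are finite maxima of functions $g+a$, where $g$ is in the unit ball of the Gaussian RKHS and $a$ is constant.

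The sphere is covered by $e^{Cd}$ rotations of the chart $t\mapsto(t,\sqrt{1-|t|^2})$, $|t|\le1/2$. The Gaussian feature map has first and second directional derivatives of norms 1 and $\sqrt3$. In each chart, $g$ therefore has first and second directional derivatives bounded by $C$. Adding $C|t|^2$ makes every member of $\mathcal V$ convex. By Lemma 3, $\mathcal V$ has entropy at most $(C/s)^{d/2}$ at radius $s\le1$.

The factor $d^{-1/2}$ comes from the Hilbert–Schmidt constraint. By (S1), each function $f(x,\cdot)$ is within RKHS distance $d^{-1/2}$ of one of $e^{Cd}$ functions $g_i$ in the unit ball. Splitting the maximum over $x$ accordingly gives

$$v=\max_{i\le e^{Cd}}\big(g_i+a_i+d^{-1/2}v_i\big),\qquad a_i\in[-2,0],\quad v_i\in\mathcal V.$$

Let $r\le d^{-1/2}$. Cover each $v_i$ at radius $r\sqrt d$ and each $a_i$ at radius $r$. Cover each $g_i$ on $S^d$, and cover $f$ on the product of the $2n$ sample values of $x$ with $S^d$. These last functions are 1-Lipschitz in $y$, so (S2) applies with a net of $(3/r)^{d+1}$ points on the sphere. Finally, $u$ is a sup-norm Lipschitz function of $f$ and $v$. Altogether, we may take

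$$H(r)=\Big(\frac{C}{r\sqrt d}\Big)^{d/2}+e^{Cd}\,\frac{\log n}{r^2},\qquad \frac1n\le r\le4. \tag{15}$$

For $r>d^{-1/2}$, use the cover at radius $d^{-1/2}$, whose entropy is absorbed by the second term.

Suppose that $5\le d\le c\log m$, with $c$ so small that $e^{Cd}\le m^{1/20}$. Take $r_0=C_1m^{-2/d}/\sqrt d$ with $C_1$ large. We may assume $r_0\le4$, since otherwise the claim is trivial. The first term of $H(r_0)$ is at most $m/8$. The second is at most $m^{17/20}d\log n\le m/8$. Since $d/4-1\ge1/4$,

$$m^{-1/2}\int_{r_0}^4\sqrt{H(r)}\,dr\le Cr_0+Cm^{-19/40}\log^{3/2}n\le Cr_0.$$

Lemma 2 now gives the claim. If $d>c\log m$, then $\Delta_d(m)\ge c/\sqrt{\log n}$, and part (a) applies.

If $d\le4$, then (15) is at most $Cr^{-2}\log n$. Taking $r_0=C\sqrt{(\log n)/m}$ gives the bound $C\epsilon m^{-1/2}\log^{3/2}n$.

**Part (c).** For $y\in\{0,1\}$ and $t\ge0$,

$$(w(x,y)-t)_+=\Big((-1)^y\big(f(x,1)-f(x,0)-v(1)+v(0)\big)-t\Big)_+.$$

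This is the positive part of a linear functional of $((-1)^y\phi(x),(-1)^y,1)$, with norm at most $C$. Symmetrization and contraction [19] bound its uniform deviation, and hence the last term of (14), by $Cn^{-1/2}$. ∎

## Appendix C. Proof for Proposition 3

**Part (a).** As in Appendix B, assume finite support. We may also assume $L(\pi')>0$. Let $-A$ be the unit vector in the direction of the point of smallest norm in the convex set $\{\mathrm{cov}(\pi')+[R'-R]\}$. Then

$$L(\pi')=-\langle A,\mathrm{cov}(\pi')\rangle-s_{\pi'}(A),\qquad L(\hat\pi)\ge-\langle A,\mathrm{cov}(\hat\pi)\rangle-s_{\hat\pi}(A).$$

Let $w$ and $t$ attain the minima in (13) and in the definition of $T_{\pi'}(w)$. They do not depend on the sample, and

$$s_{\hat\pi}(A)-s_{\pi'}(A)\le\int(w-t)_+\,d(\hat\pi-\pi').$$

Hence $\mathbb E(L(\pi')-L(\hat\pi))_+\le7/\sqrt n$.

**Part (b).** Let $\mu,\nu$ be the marginals, so that $\pi=\mu\otimes\nu$. Take $R=(\pi'-\pi)_+$ and $R'=(\pi-\pi')_+$. Then $\mathrm{cov}(\pi')+[R'-R]=0$.

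Write $R=a\pi'$ and $R'=\kappa\,(\mu\otimes\nu)$, with $0\le a,\kappa\le1$. The common marginals of $R$ and $R'$ are $p\mu$ and $q\nu$, where $p(x)=\int\kappa\,d\nu$ and $q(y)=\int\kappa\,d\mu$. With the convention $0/0=0$,

$$\iint\frac{\kappa(x,y)}{q(y)}\,d\mu\,d\nu\le1. \tag{16}$$

For the observed pairs $(x_i,y_i)$, put $a_i=a(x_i,y_i)$ and define

$$\hat R=\frac1n\sum_ia_i\,\delta_{(x_i,y_i)},\qquad \tilde R=\frac1{n(n-1)}\sum_{i\ne j}\frac{a_ia_j\,\kappa(x_i,y_j)}{p(x_i)\,q(y_j)}\,\delta_{(x_i,y_j)}.$$

These are unbiased for $R$ and $R'$, and $\mathbb E\|[\hat R-R]\|\le n^{-1/2}$.

To control $[\tilde R-R']$, split both measures according to whether $p(x)<n^{-1/2}$. The part with $p(x)<n^{-1/2}$ has expected mass at most $n^{-1/2}$. The other part gives a Hilbert-valued U-statistic. The conditional mean of its kernel given either observation has norm at most 1. By (16), the second moment of the kernel is at most

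$$\iint_{p\ge n^{-1/2}}\frac{\kappa^2}{pq}\,d\mu\,d\nu\le\sqrt n.$$

Its variance is therefore at most $C(n^{-1}+n^{-3/2})$, and $\mathbb E\|[\tilde R-R']\|\le Cn^{-1/2}$.

Next, view $\tilde R$ as an $n\times n$ matrix. Its $i$th row sum is $a_i/n$ times an average of $n-1$ terms. Given observation $i$ with $a_i>0$, these terms are i.i.d., with mean 1 and second moment at most $p(x_i)^{-2}\int\kappa(x_i,y)/q(y)\,d\nu$. The expected $\ell_1$ distance between the row sums and $(a_i/n)_i$ is thus at most

$$(n-1)^{-1/2}\int\Big(\int\frac\kappa q\,d\nu\Big)^{1/2}d\mu\le(n-1)^{-1/2}.$$

The same bound holds for the columns, by symmetry.

We correct the marginals by the rounding step of [21]. Scale down the rows that exceed their targets, then do the same for the columns. Add the product of the two vectors of deficits, divided by their common total. The resulting measure $\hat R'$ has the marginals of $\hat R$. It differs from $\tilde R$ in $\ell_1$ by at most three times the sum of the row and column errors.

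Finally, if the mass of $\hat R$ exceeds $\epsilon$, scale both measures down to mass $\epsilon$. The expected excess is at most $n^{-1/2}$. We have obtained a repair of $\hat\pi$, and therefore

$$\mathbb E\,L(\hat\pi)\le\mathbb E\big\|\mathrm{cov}(\hat\pi)+[\hat R'-\hat R]\big\|\le Cn^{-1/2}.\qquad∎$$
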